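# Proximal Point Method on Finslerian Manifolds: Avoidance of Strict Saddles and the Time to Escape Them

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal point method on a forward complete Finslerian manifold of dimension $n$, with no curvature condition and with any prescribed step sizes whose sum diverges. Let the objective be $C^2$, bounded below, and satisfy the Kurdyka-Lojasiewicz property. We prove that, for almost every starting point, every proximal sequence with an accumulation point converges, with finite length, to a critical point where the Hessian is positive semidefinite. The starting points that can lead to a critical point of index at least $j$ form a set of Hausdorff dimension at most $n-j$. The Finslerian proximal map need not be differentiable at a saddle, so the proof compares pairs of sequences instead of linearizing. If the objective and its negative both have the Kurdyka-Lojasiewicz property, we also obtain, on each compact sublevel set, an exponential tail bound for the time needed to approach a second-order critical point. Without the property, an open set of starting points can be attracted by a circle of strict saddles.

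**Keywords** Proximal algorithms · Finslerian manifolds · Non-convex optimization · Kurdyka-Lojasiewicz inequality · Strict saddle points

## 1 Introduction

### 1.1 Where a Decision Process Stops

In [1], Cruz Neto, Oliveira, Soares and Soubeyran modeled an agent who repeatedly trades a lower unmet need $f$ against a cost of change. The cost is the non-symmetric distance $d$ of a Finslerian manifold $M$, and the process is the proximal point method
$$x_{k+1}\in\arg\min_{z\in M}\Big\{f(z)+\frac{1}{2\lambda_k}d^2(x_k,z)\Big\}.\tag{1}$$
Their main result [1, Theorem 4.1] assumes that $M$ is a Finslerian Hadamard manifold, that $f$ is $C^1$ and bounded below, and that $0<t_1\le\lambda_k\le t_2$. If the sequence accumulates at a point where $f$ has the Kurdyka-Lojasiewicz (KL) property, then it has finite length and converges to that point, which is critical.

Two questions remain. The limit could be a saddle or a local maximizer, which is a poor outcome for the agent. Moreover, the time estimates of [1] begin at an unspecified index, so they do not count the time lost near saddles on the way.

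We address both questions on any forward complete Finslerian manifold of dimension $n$, for $f$ of class $C^2$ and bounded below. The step sizes are positive and chosen independently of the starting point. The *index* of a critical point is the number of negative eigenvalues of its Hessian. A critical point is a *strict saddle* if its index is positive, and a *second-order critical point* otherwise.

* **The limit (Theorem 4.1).** Let $f$ be a KL function and $\sum\lambda_k=\infty$. Outside a countably $(n-j)$-rectifiable set of starting points, every sequence (1) with an accumulation point converges, with finite length, to a critical point of index less than $j$. In particular, for almost every starting point the limit is second-order critical. Critical points need not be isolated, and the minimizer in (1) may be selected arbitrarily.
* **The role of the KL property (Theorem 5.1).** There is a $C^\infty$ function on a flat manifold for which, with a small constant step, an open set of starting points generates bounded sequences whose accumulation points are all strict saddles.
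* **The time (Theorem 6.1).** Let $f$ and $-f$ be KL functions and let $K$ be a compact sublevel set. The starting points in $K$ that can avoid a given neighborhood of the second-order critical points for $k$ steps have volume at most $C\exp(-\beta\sum_{i<k}\lambda_i)$. The constants do not depend on the step sizes.

### 1.2 Proximal Algorithms and Saddle Points

The first-order part of the theory is well understood. In [2], Bento, Cruz Neto and Oliveira proved convergence under the KL inequality on Riemannian manifolds of arbitrary curvature, allowing quasi-distances. In [3], Bolte, Daniilidis, Ley and Mazet identified the KL inequality with an error bound for sublevel sets and applied it to proximal sequences. In [4], Dello Schiavo, Maas and Pedrotti obtained length bounds for such sequences in complete metric spaces. Part (a) of Theorem 4.1 is a routine adaptation of [3, 4], and we claim no novelty for it. None of these results gives second-order information on the limit.

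The closest work concerns saddle avoidance. In [5], Lee et al. treated the Euclidean proximal method with an $L$-Lipschitz gradient and a constant step below $1/L$. In [6], Panageas, Piliouras and Wang allowed vanishing steps. In [7], Davis and Drusvyatskiy treated damped proximal methods for nonsmooth weakly convex functions, a setting that we do not cover. In [8, 9], Muşat and Boumal studied Riemannian methods and non-constant steps. Concerning time, Du et al. [10] showed that gradient descent can need a number of steps exponential in the dimension to pass a chain of saddles. Jin et al. [11] obtained fast escape by adding random perturbations.

The avoidance proofs in [5–9] use center-stable manifold theorems, which require an iteration map close to a linear map near the saddle. A Finslerian norm is not quadratic at any scale, and the proximal map can fail to be differentiable at the saddle even for quadratic $f$ and small steps (Example 5.1). For large steps it can also be multivalued.

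We work instead with two sequences and test the subproblem of each with the step taken by the other. This shows that an indefinite quadratic form, evaluated on their difference, grows once it is positive (Lemma 4.1). To our knowledge, saddle avoidance has not been proved before for Finslerian metrics. We also do not know of an earlier version of Theorem 5.1 or Theorem 6.1 in the Riemannian case.

Several ingredients are borrowed. Indefinite Lyapunov forms and invariant cones are classical in hyperbolic dynamics; see Lewowicz [12] and Wojtkowski [13]. Covering the saddles by countably many balls and pulling back the local stable sets follows [5, 14]. Uniform length bounds were used to globalize convergence results by Josz [15]. The example in Theorem 5.1 is built on a spiraling gradient system of the kind described by Palis and de Melo [16].

Section 2 collects the geometric facts we need, and Sect. 3 gives two consequences of the KL inequality. Section 4 proves the main theorem, and Sect. 5 examines its assumptions. Section 6 estimates the time to escape the saddles, and Sect. 7 concludes.

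## 2 Elements of Finslerian Geometry

Throughout, $(M,F)$ is a connected, forward complete Finslerian manifold of dimension $n$. Thus $F$ is $C^\infty$ and positive off the zero section of $TM$, it is positively homogeneous of degree one on each fiber, and $g_v=\frac12\partial_v^2F^2$ is positive definite for $v\ne0$. We use the following standard facts; see [17, Chaps. 5 and 6] and [18].

* In a small coordinate ball, $d$ is comparable with the Euclidean distance.
* Closed forward balls are compact, and any two points are joined by a minimal geodesic.
* Geodesics depend smoothly on their initial point and non-zero initial velocity. Sufficiently short geodesics are minimal, locally uniformly in the initial point.

Let $F^*(x,\xi)=\max\{\xi(v):F(x,v)\le1\}$. The Legendre map $\ell(v)=g_v(v,\cdot)$ satisfies $F^*(\ell(v))=F(v)$. It carries the velocity curves of constant-speed geodesics to orbits of the Hamiltonian flow $\Phi_t$ of $H=\frac12F^{*2}$.

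By homogeneity, $H$ is $C^1$ and its second derivatives are locally bounded, also near the zero section. So the Hamiltonian vector field is locally Lipschitz on all of $T^*M$. Consequently $\Phi$ is defined on an open subset of $\mathbb R\times T^*M$ and is locally Lipschitz there. We write $\pi:T^*M\to M$ for the projection.

In a chart, $|\cdot|$, $\langle\cdot,\cdot\rangle$, $\nabla$ and $\nabla^2$ have their Euclidean meaning. We write $\operatorname{vol}$ for the outer volume of an auxiliary Riemannian metric, and $d(x,S)=\inf_{z\in S}d(x,z)$. A set is *countably $m$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^m$. Such a set has Hausdorff dimension at most $m$, and so has volume zero if $m<n$.

The squared distance need not be $C^2$ on the diagonal. The next lemma records the regularity that it does have.

**Lemma 2.1** *Fix a chart centered at a point of $M$, and put $c(x,v)=\frac12d^2(x,x+v)$. There are $r_0>0$ and $\kappa\ge1$ such that, for $|x|,|x'|,|v|,|v'|\le r_0$, the gradient $p=\partial_vc$ exists, $p(x,0)=0$, and*
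$$\langle p(x,v)-p(x,v'),v-v'\rangle\ge\kappa^{-1}|v-v'|^2,\qquad |p(x,v)-p(x,v')|\le\kappa|v-v'|,\tag{2}$$
$$|p(x,v)-p(x',v)|\le\kappa|v|\,|x-x'|.\tag{3}$$

*Proof* Let $\gamma_{x,w}$ be the geodesic starting at $x$ with velocity $w$. Then
$$\gamma_{x,w}(t)=x+t\Psi(x,t,w),\qquad \Psi(x,t,w)=\int_0^1\dot\gamma_{x,w}(st)\,ds.$$
The map $\Psi$ is smooth for $1/2<|w|<2$ and $(x,t)$ near $(0,0)$, and $\Psi(x,0,w)=w$. By the implicit function theorem and compactness of the unit sphere, the equation $\Psi(x,t,w)=u$ has a smooth solution $w(x,t,u)$, defined for $|u|=1$ and small $(x,t)$, with $w(x,0,u)=u$.

Short geodesics are minimal, so $d(x,x+tu)=tF(x,w(x,t,u))$ for small $t\ge0$. Hence
$$c(x,v)=\tfrac12F^2(x,v)+|v|^3\,\Theta(x,|v|,v/|v|)$$
with $\Theta$ smooth. For $v\neq 0$, this gives
$$p=O(|v|),\qquad \partial_xp=O(|v|),\qquad \partial_vp=g_v+O(|v|).$$
Since $c=O(|v|^2)$, the gradient $p$ also exists at $v=0$, where it vanishes and is continuous. By homogeneity, the eigenvalues of $g_v$ lie in a fixed compact subset of $]0,\infty[$. Integration along segments yields (2) and (3). □

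## 3 Kurdyka-Lojasiewicz Inequality on Finslerian Manifolds

For $f\in C^1(M)$, let $\sigma(x)=F^*(x,-df_x)$ be the steepest rate of descent of $f$ at $x$.

**Definition 3.1** The function $f$ has the *KL property* at $\bar x$ if there are $\eta>0$, a neighborhood $U$ of $\bar x$, and a continuous function $\varphi:[0,\eta[\to\mathbb R_+$ such that

(i) $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $]0,\eta[$;

(ii) $\varphi'(f(x)-f(\bar x))\,\sigma(x)\ge1$ for all $x\in U$ with $0<f(x)-f(\bar x)<\eta$.

It is a *KL function* if it has this property at every point.

In [1], the definition uses $F(\operatorname{grad}f)=F^*(df)$ in place of $\sigma$. These quantities are locally comparable, so the change only multiplies $\varphi$ by a constant. We do not require $\varphi$ to be concave.

If $M$ is analytic and $f$ is a $C^1$ function in an analytic-geometric category, then both $f$ and $-f$ are KL functions [1, Theorem 3.1]. The same holds for $C^2$ Morse functions, with $\varphi(s)=C\sqrt s$.

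The next lemma is a non-symmetric version of the error bound in [3, Corollary 4].

**Lemma 3.1** *Let $f\in C^1(M)$ and $s<f(x)$. Let $\varphi$ be continuous and nondecreasing on $[s,f(x)]$ and $C^1$ on $]s,f(x)]$, and put $\Delta=\varphi(f(x))-\varphi(s)$. Suppose that $\varphi'(f(z))\sigma(z)\ge1$ whenever $s<f(z)\le f(x)$ and $d(x,z)\le2\Delta$. Then $d(x,[f\le s])\le2\Delta$.*

*Proof* By forward completeness, the function
$$z\mapsto\varphi(\max\{f(z),s\})+\tfrac12d(x,z)$$
has a minimizer $z$ on $[f\le f(x)]$. Comparison with $x$ gives $d(x,z)\le2\Delta$.

Suppose that $f(z)>s$, and leave $z$ at unit speed in the direction of steepest descent. The first term decreases at rate at least $1$, while the second increases at rate at most $1/2$. This contradicts minimality, so $f(z)\le s$. □

**Lemma 3.2** *Let $f$ and $-f$ be KL functions and let $K$ be compact. There are a finite set $D\subset\mathbb R$ and a continuous nondecreasing $\varphi:\mathbb R\to\mathbb R$, of class $C^1$ off $D$, such that $\varphi'(f(x))\sigma(x)\ge1$ for all $x\in K$ with $f(x)\notin D$.*

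*Proof* Fix $\bar x\in K$. Let $\varphi_+$ and $\varphi_-$ be given by Definition 3.1 for $f$ and $-f$, with a common finite $\eta$. Multiply $\varphi_-$ by a constant so that its inequality holds with the slope $\sigma$ of $f$.

Put $\varphi_{\bar x}(f(\bar x)\pm s)=\pm\varphi_\pm(s)$ for $0\le s\le\eta/2$, and extend $\varphi_{\bar x}$ continuously by constants. This function is nondecreasing and is $C^1$ except at three points. It satisfies the required inequality at all $x$ near $\bar x$ with $f(x)\ne f(\bar x)$. Cover $K$ by finitely many such neighborhoods and add the corresponding functions. □

## 4 Proximal Point Algorithm

From now on, $f$ is at least $C^1$ and bounded below. Put
$$P_\lambda(x)=\arg\min_{z\in M}\Big\{f(z)+\frac1{2\lambda}d^2(x,z)\Big\}.$$
This set is non-empty because closed forward balls are compact. By continuity, the relation $y\in P_\lambda(x)$ is closed in $]0,\infty[\times M\times M$.

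We fix positive numbers $\{\lambda_k\}$ and write $\tau_k=\sum_{i<k}\lambda_i$. A *proximal sequence* is any sequence with $x_{k+1}\in P_{\lambda_k}(x_k)$ for all $k$.

### 4.1 One Step of the Method

Although $P_\lambda$ may be multivalued, a step can always be undone in a unique way.

**Proposition 4.1** *If $y\in P_\lambda(x)$, then*
$$f(y)+\frac1{2\lambda}d^2(x,y)\le f(x),\qquad d(x,y)=d(x,[f\le f(y)]),\tag{4}$$
$$d(x,y)=\lambda\sigma(y),\qquad x=T_\lambda(y):=\pi\Phi_{-\lambda}(y,-df_y).\tag{5}$$
*If $f$ is $C^2$, then $(\lambda,y)\mapsto T_\lambda(y)$ is locally Lipschitz on its open domain.*

*Proof* To get (4), compare $y$ with $x$ and with the points of $[f\le f(y)]$.

If $y=x$, then $f(z)\ge f(x)-O(|z-x|^2)$ in a chart. So $df_x=0$, and (5) holds.

Otherwise, let $\gamma:[0,\lambda]\to M$ be a constant-speed minimal geodesic from $x$ to $y$. Every smooth curve $\omega:[0,\lambda]\to M$ starting at $x$ satisfies
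$$\frac12\int_0^\lambda F^2(\dot\omega)\,dt\ge\frac1{2\lambda}d^2(x,\omega(\lambda)),$$
with equality for $\gamma$. Thus $\gamma$ minimizes $f(\omega(\lambda))+\frac12\int_0^\lambda F^2(\dot\omega)\,dt$. The first variation formula gives $\ell(\dot\gamma(\lambda))=-df_y$, which implies (5).

The last assertion follows from the regularity of $\Phi$. □

### 4.2 Two Sequences near a Strict Saddle

Let $\bar x$ be a critical point of index $j\ge1$, and suppose that $f$ is $C^2$ near $\bar x$. Fix a chart centered at $\bar x$ and put $A=\nabla^2f(0)$. Let $E$ be the $j$-dimensional sum of the negative eigenspaces of $A$, and let $-\mu$ be the negative eigenvalue closest to zero. The matrix $A$ may be singular.

With $\kappa$ from Lemma 2.1, define
$$\Lambda=\frac{2\kappa}{\mu},\qquad C_0=1+2\kappa\Lambda\|A\|,\qquad \delta=\frac{\mu}{(6\kappa^2C_0)^2},\qquad q(z)=-\langle Az,z\rangle-\delta|z|^2.$$

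The following lemma is the central estimate. Its constants do not depend on the step size.

**Lemma 4.1** *There are a closed coordinate ball $B$ centered at $\bar x$ and $\alpha>0$ with the following property. If $\lambda>0$, $x,x',y,y'\in B$, $y\in P_\lambda(x)$, $y'\in P_\lambda(x')$ and $q(x-x')>0$, then*
$$q(y-y')\ge e^{2\alpha\lambda}q(x-x').$$

*Proof* Choose the radius $r<r_0/3$ of $B$ so that, on the ball of radius $3r$,
$$\|\nabla^2f-A\|\le\delta/2,\qquad \kappa^2|\nabla f|\le\delta/2.$$
Put
$$v=y-x,\quad v'=y'-x',\quad z=x-x',\quad w=y-y',\quad u=v-v'=w-z,$$
and let $\nu=\max\{|z|,|w|\}$.

*Step 1: bounds on the steps.* The vector $v$ minimizes $\lambda f(x+\cdot)+c(x,\cdot)$. Hence $p(x,v)=-\lambda\nabla f(y)$, and likewise $p(x',v')=-\lambda\nabla f(y')$. By (2), $|v|\le\kappa|p(x,v)|$, and similarly for $v'$. Therefore
$$\kappa\max\{|v|,|v'|\}\le\lambda\delta/2.\tag{6}$$
For a unit vector $e\in E$, comparison of $v$ with $v+te$, together with (2), gives
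$$0\le\tfrac12t^2\big(\lambda\langle\nabla^2f(y)e,e\rangle+\kappa\big)+o(t^2).$$
Since $\langle\nabla^2f(y)e,e\rangle\le-\mu/2$, it follows that $\lambda\le\Lambda$.

*Step 2: exchange of the steps.* Test the subproblem at $x$ with $v'$, and the subproblem at $x'$ with $v$. Adding the two inequalities gives
$$\begin{aligned}&\lambda\big[f(x+v)-f(x+v')-f(x'+v)+f(x'+v')\big]\\&\qquad+\big[c(x,v)-c(x,v')-c(x',v)+c(x',v')\big]\le0.\end{aligned}$$
The first bracket equals
$$\int_0^1\!\!\int_0^1\langle\nabla^2f(x'+sz+v'+tu)z,u\rangle\,ds\,dt,$$
which is at least $\langle Az,u\rangle-\frac\delta2|z||u|$. The second equals
$$\int_0^1\langle p(x,v'+tu)-p(x',v'+tu),u\rangle\,dt.$$
By (3) and (6), its absolute value is at most $\frac{\lambda\delta}2|z||u|$. Thus
$$\langle Az,u\rangle\le\delta\nu|u|.\tag{7}$$

*Step 3: monotonicity of the cost.* Set
$$\zeta=-\frac{p(x,v)-p(x,v')}{\lambda}=\nabla f(y)-\nabla f(y')+\frac{p(x,v')-p(x',v')}{\lambda}.$$
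From (2), (3) and (6), we obtain
$$|\zeta-Aw|\le\delta\nu,\qquad \kappa^{-1}|u|\le\lambda|\zeta|\le\kappa|u|,\qquad \langle\zeta,u\rangle\le-\kappa^{-2}|\zeta||u|.\tag{8}$$
Since $A$ is symmetric, (7) and (8) give
$$q(w)-q(z)=-\langle Aw+Az,u\rangle-\delta\langle w+z,u\rangle\ge\big(\kappa^{-2}|\zeta|-4\delta\nu\big)|u|.\tag{9}$$

*Step 4: use of $q(z)>0$.* We have
$$\delta|z|^2<-\langle Az,z\rangle\le|Az|^2/\mu.$$
Also $\nu\le|z|+|u|$ and $\sqrt{\mu\delta}\le\|A\|$. Using (8) and $\lambda\le\Lambda$, we find
$$\sqrt{\mu\delta}\,\nu\le|Az|+\|A\||u|\le|Aw|+2\|A\||u|\le\delta\nu+C_0|\zeta|.$$
As $\sqrt{\mu\delta}=6\kappa^2C_0\delta$, this implies $|\zeta|\ge5\kappa^2\delta\nu$. Now (8) and (9) yield
$$q(w)-q(z)\ge\delta\nu|u|\ge5\delta^2\lambda\nu^2\ge\frac{5\delta^2}{\|A\|}\,\lambda\,q(z).$$
Define $\alpha$ by $e^{2\alpha\Lambda}=1+5\delta^2\Lambda/\|A\|$. The conclusion follows from $\lambda\le\Lambda$ and convexity of the exponential. □

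For a closed coordinate ball $B$ and integers $0\le m\le k$, let $Z(B;m,k)$ be the set of points $x_m\in B$ that admit successors
$$x_{i+1}\in P_{\lambda_i}(x_i)\cap B,\qquad m\le i<k.$$
We also allow $k=\infty$.

**Lemma 4.2** *Let $B$ and $\alpha$ be as in Lemma 4.1.*

(i) *If $\sum\lambda_k=\infty$, then $Z(B;m,\infty)$ is the graph of a Lipschitz map from a subset of $E^\perp$ to $E$.*

(ii) *There is a constant $C$, independent of the step sizes, such that for $m\le k<\infty$,*
$$\operatorname{vol}Z(B;m,k)\le Ce^{-\alpha(\tau_k-\tau_m)}.\tag{10}$$

*Proof* Let $x,x'\in Z(B;m,k)$ with $k$ finite, and write $x-x'=z_1+z_2\in E\oplus E^\perp$. If $q(x-x')>0$, then Lemma 4.1 applies at each of the $k-m$ steps. Since $q\le4r^2\|A\|$ on $B-B$, we have in all cases
$$\frac\mu2|z_1|^2-2\|A\||z_2|^2\le q(x-x')\le4r^2\|A\|e^{-2\alpha(\tau_k-\tau_m)}.$$
Letting $k\to\infty$ proves (i).

For finite $k$, the set $Z(B;m,k)$ is compact. Taking $z_2=0$ shows that it meets each translate of $E$ in a set of diameter at most $C'e^{-\alpha(\tau_k-\tau_m)}$. Fubini's theorem gives (ii). □

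### 4.3 Convergence

We can now prove the main result.

**Theorem 4.1** *Let $M$ be a connected, forward complete Finslerian manifold of dimension $n$. Let $f\in C^1(M)$ be bounded below, and fix $\lambda_k>0$ with $\sum\lambda_k=\infty$.*

(a) *If a proximal sequence accumulates at a point $\bar x$ where $f$ has the KL property, then $\sum d(x_k,x_{k+1})<\infty$, $x_k\to\bar x$, and $df_{\bar x}=0$.*

(b) *Let $f$ be $C^2$ and $1\le j\le n$. Let $W_j$ be the set of points from which some proximal sequence converges to a critical point of index at least $j$. Then $W_j$ is countably $(n-j)$-rectifiable.*

*Consequently, if $f$ is a $C^2$ KL function, then $\operatorname{vol}W_1=0$, and every proximal sequence that starts outside $W_1$ and has an accumulation point converges, with finite length, to a second-order critical point.*

*Proof* (a) Normalize $f(\bar x)=0$. By (4), $f(x_k)$ decreases to $0$. If some $f(x_k)$ equals $0$, then the sequence is equal to $\bar x$ from that index on, and its length is finite.

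Otherwise, take $U,\eta,\varphi$ from Definition 3.1, and $r>0$ with $\{z:d(\bar x,z)<r\}\subset U$. For some $k$, we have $f(x_k)<\eta$ and
$$d(\bar x,x_k)+2\varphi(f(x_k))<r.\tag{11}$$
Then Lemma 3.1 and (4) give
$$d(x_k,x_{k+1})\le2\varphi(f(x_k))-2\varphi(f(x_{k+1})).$$
So (11) also holds for $k+1$. By induction and summation, the length is finite. Passing to the limit along a subsequence that tends to $\bar x$ gives $d(x_k,\bar x)\le2\varphi(f(x_k))$ for large $k$. Hence $x_k\to\bar x$.

In both cases, (5) gives $\sum\lambda_k\sigma(x_{k+1})<\infty$. Since $\sum\lambda_k=\infty$ and $\sigma$ is continuous, $\sigma(\bar x)=0$.

(b) Attach the ball of Lemma 4.1 to each critical point of index at least $j$. By the Lindelöf property, the interiors of countably many of these balls, $B_1,B_2,\dots$, cover all such points.

A proximal sequence converging to one of these points eventually stays in some $B_i$. So $x_m\in Z(B_i;m,\infty)$ for some $m\ge1$. By (5),
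$$W_j\subset\bigcup_{i,m}T_{\lambda_0}\circ\dots\circ T_{\lambda_{m-1}}\big(Z(B_i;m,\infty)\big),$$
where each composition is taken on its open domain. These compositions are locally Lipschitz. By Lemma 4.2(i), each set $Z(B_i;m,\infty)$ is countably $(n-j)$-rectifiable. Hence so is $W_j$. □

**Corollary 4.1** *Let $f$ be a $C^2$ KL function with compact sublevel sets, all of whose critical points are local minimizers or strict saddles. Fix step sizes with $\sum\lambda_k=\infty$. For almost every starting point, every proximal sequence converges, with finite length, to a local minimizer.*

*Proof* By (4), the sequence stays in a compact set, so Theorem 4.1 applies. □

## 5 The Role of the Assumptions

### 5.1 Elementary Examples

The first example shows why the usual linearization is not available.

*Example 5.1* Give $\mathbb R^2$ the Minkowski norm whose dual is $F^*(\xi)=|\xi|+b\xi_2$, where $0<b<1$. Let $f(x)=\frac12(x_1^2-x_2^2)$. This function is unbounded below, but for small $\lambda$ the subproblems are strongly convex. So $P_\lambda$ is the inverse of
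$$T_\lambda(y)=y-\lambda F^*(\xi)\nabla F^*(\xi),\qquad \xi=(-y_1,y_2).$$
For $e_\pm=(\pm\sqrt{1-b^2/4},\,-b/2)$ and $t\ge0$, direct computation gives
$$T_\lambda(te_\pm)=\big(1+\lambda(1-b^2/2)\big)te_\pm.$$
Thus two rays with linearly independent directions are attracted to the saddle, and its stable set lies in no $C^1$ curve.

The map $P_\lambda$ is positively homogeneous. If it were differentiable at $0$, it would be linear, and would then contract the whole plane. This is impossible, since sequences starting in $[f<0]$ cannot tend to $0$.

*Remark 5.1* Three features of Theorem 4.1 cannot be improved, even in Euclidean space.

(i) The dimension $n-j$ is attained. For $f(x,y)=\frac12|x|^2+\sum_i\cos y_i$ on $\mathbb R^{n-j}\times\mathbb R^j$ and $\lambda_k=1/2$, the subspace $\{y=0\}$ lies in $W_j$.

(ii) The condition $\sum\lambda_k=\infty$ is needed for criticality. For $f(x)=x^2/2$, we have $x_k=x_0/\prod_{i<k}(1+\lambda_i)$.

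(iii) The limit need not be a local minimizer. For $f(x)=x^3+x^4$ and $\lambda_k=1/2$, every positive starting point is attracted to $0$.

### 5.2 An Attracting Circle of Strict Saddles

Part (b) of Theorem 4.1 does not use the KL property. One might therefore expect that, without it, almost every bounded sequence still has a second-order critical accumulation point. This is false.

**Theorem 5.1** *On the flat manifold $M=(\mathbb R/2\pi\mathbb Z)\times\mathbb R^4$, there are a compactly supported $C^\infty$ function $f$ and a circle $\Gamma$ of critical points, each with a Hessian eigenvalue at most $-1$, such that the following holds. For every sufficiently small constant step $\lambda$, there is a non-empty open set of starting points whose proximal sequences are bounded and have $\Gamma$ as their set of accumulation points.*

*Proof* Use coordinates $(\theta,s,w)$ with $w\in\mathbb R^3$. Let $h$ be a smooth $2\pi$-periodic function with $h(\psi)=e^\psi(1+\psi^2)$ for $|\psi|\le1$. Define the smooth functions
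$$g(\theta,s)=\begin{cases}e^{-1/s}h(1/s-\theta),&s>0,\\0,&s\le0,\end{cases}\qquad a_i(\theta)=4+10\cos\Big(10\theta+\frac{2\pi i}3\Big),\quad i=1,2,3.$$
Let $f$ be smooth, compactly supported, and equal to $g+\frac12\sum_ia_iw_i^2$ for $|s|,|w|\le1$.

The points of $\Gamma=\{s=0,\,w=0\}$ are critical, with Hessian $\operatorname{diag}(0,0,a_1,a_2,a_3)$. One of the three cosines is at most $-1/2$, so $\min_ia_i\le-1$.

Fix $\lambda\le1/400$ with $\lambda\sup\|\nabla^2f\|\le1/2$. Lift $\theta$ to $\mathbb R$, and write $t=1/s$ and $\psi=t-\theta$ for $s>0$. Where $|\psi|\le1$, we have $g=e^{-\theta}(1+\psi^2)$, so
$$\partial_\theta g=-e^{-\theta}(1+\psi)^2,\qquad \partial_sg=-2t^2\psi e^{-\theta}.$$
Put $b_i(\theta)=e^\theta\big(2+\sin(10\theta+2\pi i/3)\big)$. Then
$$b_i\ge e^\theta,\qquad e^{-\theta}b_i'\le a_i-1,\qquad |e^{-\theta}b_i'|\le13.\tag{12}$$
We claim that, for large $\theta_*$, the iteration preserves
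$$\Omega=\big\{\theta\ge\theta_*,\ s>0,\ |\psi|\le0.01,\ |w_i|\le e^{-b_i(\theta)}\text{ for } i=1,2,3\big\}.$$
Below, the terms $o(1)$ are uniform on $\Omega$ as $\theta_*\to\infty$.

Let $x\in\Omega$, and let $x^+$ be its successor, lifted along a minimal geodesic. By (5), $x^+=x-\lambda\nabla f(x^+)$. Hence
$$|x^+-x|\le2\lambda|\nabla f(x)|=O(\theta^2e^{-\theta}).$$
In particular, $s^+>0$, $\theta^+=\theta+o(1)$ and $\psi^+=\psi+o(1)$.

The $w$-equations read
$$w_i^+=\frac{w_i}{1+\lambda a_i(\theta^+)}.\tag{13}$$
So $|w^+|^2=o(e^{-\theta})$, and the $\theta$-equation becomes
$$\theta^+-\theta=\lambda e^{-\theta^+}\big((1+\psi^+)^2+o(1)\big)=\lambda e^{-\theta^+}(1+\epsilon),\qquad|\epsilon|\le0.03.\tag{14}$$
Using $t^+-t=-t\,t^+(s^+-s)$, we can write the $s$-equation as
$$\psi^+\big(1+2\lambda t\,(t^+)^3e^{-\theta^+}\big)=\psi-(\theta^+-\theta).$$
The right-hand side has absolute value at most $0.01+2\lambda e^{-\theta^+}$. Since $t\,(t^+)^3\ge100$ for large $\theta_*$, we get $|\psi^+|\le0.01$.

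Finally, (12), (14) and the mean value theorem give
$$\begin{aligned}b_i(\theta^+)-b_i(\theta)&\le\lambda\big(a_i(\theta^+)-1+0.39+o(1)\big)\\&\le\lambda\big(a_i(\theta^+)-\tfrac12\big)\le\log\big(1+\lambda a_i(\theta^+)\big).\end{aligned}$$
The last inequality uses $|a_i|\le14$, $\lambda\le1/400$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. By (13), $|w_i^+|\le e^{-b_i(\theta^+)}$. This proves the claim.

The set $\Omega$ has non-empty interior. Along a sequence in $\Omega$, (14) forces $\theta_k\to\infty$, with increments tending to zero. Therefore $s_k\to0$, $w_k\to0$, and the set of accumulation points in $M$ is $\Gamma$. □

In this example the unstable direction changes as the sequence drifts around $\Gamma$, and each direction $w_i$ contracts on balance. Finite length rules out such a drift.

## 6 The Speed of Decision Making

We now make Theorem 4.1 quantitative, measuring time by $\tau_k$. When $\lambda_k\ge t_1$, as in [1], we have $\tau_k\ge t_1k$. The estimates below are then exponential in the number of decisions.

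In this section, $f$ is $C^2$, both $f$ and $-f$ are KL functions, and $K=[f\le a]$ is non-empty and compact. By (4), proximal sequences starting in $K$ stay in $K$. We put $d_K=\max_{K\times K}d$.

### 6.1 Bounds on Length and Volume

**Lemma 6.1** *There is a constant $L$, independent of the step sizes, that bounds the length of every proximal sequence in $K$.*

*Proof* Take $\varphi$ and $D$ from Lemma 3.2. The intervals $]f(x_{i+1}),f(x_i)]$ are disjoint, so at most $|D|$ of them meet $D$. Each corresponding step has length at most $d_K$.

For the other steps, Lemma 3.1 and (4) give
$$d(x_i,x_{i+1})\le2\varphi(f(x_i))-2\varphi(f(x_{i+1})).$$
So we can take $L=|D|\,d_K+2\varphi(a)-2\varphi(\min f)$. □

**Lemma 6.2** *For each $\Lambda_0>0$, there is $b>0$ such that, for $0<\lambda\le\Lambda_0$ and $Z\subset M$,*
$$\operatorname{vol}\{x\in K:P_\lambda(x)\cap Z\ne\emptyset\}\le e^{b\lambda}\operatorname{vol}Z.$$

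*Proof* By (5), the set on the left is contained in $T_\lambda(Z\cap P_\lambda(K))$.

Cover $K$ by finitely many compact coordinate balls. There is $\lambda_*>0$ such that, on each of them and for $\lambda\le\lambda_*$,
$$T_\lambda(y)=y-\int_0^\lambda\partial_\xi H\big(\Phi_{-t}(y,-df_y)\big)\,dt.$$
The integrand is bounded and Lipschitz in $y$, uniformly in $t$. So $T_\lambda-\mathrm{id}$ has supremum norm and Lipschitz constant $O(\lambda)$. The Jacobian of $T_\lambda$ with respect to $\operatorname{vol}$ is therefore $1+O(\lambda)$ almost everywhere, and the area formula settles this case.

For the remaining values of $\lambda$, the set
$$\{(\lambda,y):\lambda_*\le\lambda\le\Lambda_0,\ y\in P_\lambda(K)\}$$
is compact and lies in the domain of the locally Lipschitz map $T$. Hence $T$ is Lipschitz on it, and each $T_\lambda$ multiplies volume on $P_\lambda(K)$ by at most a fixed factor. Increasing $b$ covers this case too. □

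### 6.2 The Time to Escape the Saddles

**Theorem 6.1** *Let $f$ be $C^2$, let $f$ and $-f$ be KL functions, and let $K=[f\le a]$ be compact. Let $V$ be an open set containing all second-order critical points that lie in $K$. There are $C,\beta>0$ such that, for all positive step sizes and all $k$, the set*
$$N_k=\{x_0\in K:\text{ some proximal sequence from }x_0\text{ has }x_0,\dots,x_k\notin V\}$$
*satisfies*
$$\operatorname{vol}N_k\le Ce^{-\beta\tau_k}.$$

*Proof* Put $X=K\setminus V$. We may assume that $k\ge1$ and $N_k\ne\emptyset$. The global minimizers lie in $V$, so $\min_Xf>\min f$. If $x\in K$ and $y\in P_\lambda(x)\cap X$, then
$$\min_Xf\le f(y)\le\min f+\frac{d_K^2}{2\lambda}.$$
Hence $\lambda_0,\dots,\lambda_{k-1}\le\Lambda_0$, where $\Lambda_0$ is independent of the step sizes. Let $b$ be given by Lemma 6.2.

Every point of $X$ is the center of a closed coordinate ball $B$ on which an estimate of the form (10) holds. At a strict saddle, this is Lemma 4.2. At a non-critical point, choose $B$ with $\sigma\ge\sigma_0>0$ on $B$. By (4) and (5), each step inside $B$ lowers $f$ by at least $\lambda_i\sigma_0^2/2$. So $Z(B;m,m')$ is empty once $\tau_{m'}-\tau_m$ exceeds a constant, and (10) holds again.

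Choose finitely many of these balls whose interiors cover $X$, and take common constants $C,\alpha$ in (10). By compactness, there is $\rho>0$ such that every closed forward ball of radius $\rho$ centered in $X$ lies in one of them. Fix an integer $J>L/\rho$, and put $R=(b+\alpha+1)/\alpha$.

For $0\le l\le J$, let $m_l$ be the least index with $\tau_{m_l}\ge R^{-l}\tau_k$. Then $m_J\le\dots\le m_0=k$, and
$$R^{-l}\tau_k\le\tau_{m_l}\le R^{-l}\tau_k+\Lambda_0.$$
These indices do not depend on the starting point.

Consider a sequence as in the definition of $N_k$. By Lemma 6.1, one of the $J$ pieces $x_{m_l},\dots,x_{m_{l-1}}$, with $1\le l\le J$, has length at most $\rho$. It therefore lies in one of the chosen balls $B$, and $x_{m_l}\in Z(B;m_l,m_{l-1})$.

By (10) and $m_l$ applications of Lemma 6.2, the starting points for which this happens with a given pair $(l,B)$ have volume at most
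$$\begin{aligned}C\exp\big(b\tau_{m_l}-\alpha(\tau_{m_{l-1}}-\tau_{m_l})\big)&\le Ce^{(b+\alpha)\Lambda_0}\exp\big((b+\alpha-\alpha R)R^{-l}\tau_k\big)\\&\le Ce^{(b+\alpha)\Lambda_0}\exp(-R^{-J}\tau_k).\end{aligned}$$
Summing over the finitely many pairs $(l,B)$ proves the theorem with $\beta=R^{-J}$. □

The saddles may form continua, and no transversality condition is imposed on the trajectories that connect them. The constant $\beta$ can be very small, in keeping with the examples of [10].

### 6.3 Residual Time to Convergence

In the linear rate of [1, Theorem 4.2], the constants depend on the sequence. For Morse functions and small steps, Theorem 6.1 gives uniform constants outside an exponentially small set.

**Corollary 6.1** *Let $f$ be a $C^2$ Morse function and let $K=[f\le a]$ be compact. There are $t_2,C,\beta>0$ such that the following holds whenever $0<\lambda_i\le t_2$ and $\sum\lambda_i=\infty$. For every $k$, outside a set of starting points of volume at most $Ce^{-\beta\tau_k}$, every proximal sequence in $K$ converges to a local minimizer $x^*$ and satisfies*
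$$d(x_i,x^*)\le Ce^{-\beta\tau_i},\qquad i\ge k.$$

*Proof* The second-order critical points in $K$ are finitely many non-degenerate local minimizers. Around each such $x^*$, choose an open coordinate ball $B$ on which $f-f(x^*)$, $\sigma^2$ and $d^2(\cdot,x^*)$ are comparable. Choose $\epsilon>0$ so that $V_{x^*}=B\cap[f<f(x^*)+\epsilon]$ has compact closure in $B$.

By (4), steps have length at most $\sqrt{2t_2(a-\min f)}$. For small $t_2$, a step from $V_{x^*}$ therefore ends in $B$, and hence in $V_{x^*}$. For such a step, (4) and (5) give
$$f(x_i)-f(x^*)\ge(1+c_1\lambda_i)\big(f(x_{i+1})-f(x^*)\big)$$
with a constant $c_1>0$. Consequently, if $x_m\in V_{x^*}$, then $d(x_i,x^*)\le C_1e^{-c_2(\tau_i-\tau_m)}$ for $i\ge m$, with constants $C_1,c_2>0$.

Let $m$ be the least index with $\tau_m\ge\tau_k/2$. Apply Theorem 6.1 at the index $m$, with $V=\bigcup V_{x^*}$. The result follows because $\tau_i-\tau_m\ge\tau_i/2-t_2$ for $i\ge k$. □

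## 7 Conclusions

For $C^2$ KL functions that are bounded below, the limit in the convergence theorem of [1] is a second-order critical point for almost every starting point. This holds on every forward complete Finslerian manifold and for every prescribed sequence of steps with divergent sum, and the dimension bound on the exceptional set is optimal. The KL assumption cannot simply be dropped. Its two-sided form gives an exponential tail for the escape time on compact sublevel sets.

Our results do not cover step sizes chosen as functions of the current point, nor saddles whose Hessian is positive semidefinite. The proof of Lemma 4.1 also uses the smoothness and strong convexity of $F$. It would be interesting to know what survives for more general costs of change.
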